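# On the global and almost sure convergence of the Hilbert kernel density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an i.i.d. sample from a density $f$ on $\mathbb R^d$. Devroye and Krzyżak (1999) showed that the Hilbert density estimate $f_n$ of order $k$ converges to $f$ in probability at almost every point. We prove that, for $1\le p<\infty$, $\int|f_n-f|^p\to0$ almost surely if and only if $1<p<k$ and $f\in L_p$. At the critical exponent, for $k\ge2$ and $f\in L_k$,
$$\int|f_n-f|^k\to\frac1{k-1}\int f^k\quad\text{in probability.}$$
For every $f$ and $k$, deleting the largest of the $\binom nk$ terms of the estimate makes it strongly consistent at every Lebesgue point. For $k\ge2$, we give an integrability condition of optimal order for strong $L_1$ convergence of $f_n$ on bounded sets. We also obtain the limit law of $f_n$ at Lebesgue points where $f$ is positive.

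*MSC:* Primary 62G07; secondary 60F15

*Keywords:* Density estimation; Hilbert kernel; Strong convergence; $L_p$ error; U-statistics; Trimming

## 1. Introduction

Suppose that $X,X_1,X_2,\dots$ are independent random vectors with a common density $f$ on $\mathbb R^d$. Write $V_d$ for the volume of the Euclidean unit ball, and put
$$W_i=W_i(x)=V_d\|x-X_i\|^d,\qquad R_A=\Big(\sum_{i\in A}W_i^2\Big)^{1/2}.$$
For a fixed integer $k\ge1$, the Hilbert density estimate of order $k$ is
$$f_n(x)=\Bigg[\frac{2^k}{kV_k\binom nk\log n}\sum_{A\subseteq\{1,\dots,n\}:|A|=k}\frac1{R_A^k}\Bigg]^{1/k}.\tag{1}$$
It has no smoothing parameter. It was introduced by Devroye and Krzyżak (1999), whose main theorem states that $f_n(x)\to f(x)$ in probability at almost all $x$. They proposed the orders $k\ge2$ because these estimates are bounded and belong to $L_p$ for every $p>1$. Our first theorem says exactly when they also converge in $L_p$.

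**Theorem 1.** *Let $f$ be any density, $k\ge1$ and $1\le p<\infty$. The following are equivalent:*

(A) *$\int|f_n-f|^p\to0$ in probability;*

(B) *$\int|f_n-f|^p\to0$ almost surely and in mean;*

(C) *$1<p<k$ and $f\in L_p$.*

Take for example $k=2$, the Cauchy density estimate, and $f\in L_2$. The estimate is strongly consistent in $L_p$ for all $1<p<2$. Yet, by Theorem 3 below, its integrated squared error tends in probability to $\int f^2$, which is the error of the estimate that is identically zero. A single term of (1) causes this failure, and the same term prevents strong pointwise convergence.

*Earlier work on Hilbert estimates.* Besides weak consistency, Devroye and Krzyżak (1999) proved that for the uniform density on a cube, almost surely $f_n(x)\ge(\log\log n)^{1/k}$ infinitely often. They stated without proof that strong pointwise convergence fails for every density. Product versions are studied pointwise in Devroye and Krzyżak (2002). The regression analogue is due to Devroye et al. (1998), and Mitra and Sire (2021) found, under regularity conditions, that its pointwise risk is of order $1/\log n$. We know of no earlier convergence theorem for the global error of (1).

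*Connection with trimmed sums.* For $k=1$, (1) is a normalized sum of i.i.d. variables, which have infinite mean where $f$ is positive. Removing the largest summand is a known way to restore the strong law for such sums (Mori, 1977; see also Diamond and Vaaler, 1986), and their stable limit laws are classical. The new content of our pointwise theorems is thus the case $k\ge2$, in which the summands are dependent.

*Relation with nearest-neighbor statistics.* The largest term of (1) behaves like a nearest-neighbor estimate with a fixed number of neighbors. Laws of large numbers for related statistics appear in Leonenko et al. (2008) and Penrose and Yukich (2009). Devroye and Györfi (2022) control such a statistic by the Hardy–Littlewood maximal function, which we use as well.

## 2. Strong pointwise consistency

Let $F_x(w)=\mathbf P\{W_1(x)\le w\}$, the probability of the ball of volume $w$ centered at $x$. We call $x$ a Lebesgue point if $F_x(w)/w\to f(x)<\infty$ as $w\downarrow0$. Almost all points have this property.

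The largest term in (1) belongs to the set $A_0$ of indices of the $k$ nearest neighbors of $x$. The *trimmed estimate* $\tilde f_n(x)$ is defined by (1) with this one term left out.

**Theorem 2.** *Let $k\ge1$, let $f$ be any density, and let $x$ be a Lebesgue point.*

(A) *$\tilde f_n(x)\to f(x)$ almost surely.*

(B) *$\mathbf E|f_n(x)-f(x)|^p\to0$ for all $0<p<k$, and $\liminf f_n(x)=f(x)$ almost surely. If $f(x)>0$, then $\mathbf Ef_n^k(x)=\infty$.*

(C) *If $f(x)>0$ and $0<a_n\uparrow\infty$, then almost surely $\limsup f_n(x)/a_n$ equals $0$ or $\infty$ according as $\sum_n1/(na_n^k\log n)$ converges or diverges.*

Part B contains the theorem of Devroye and Krzyżak. Part C shows that the exponent $1/k$ in their lower bound is exact, and that this is so for every density.

## 3. Global consistency

The main theorem describes the error for every finite $p>1$.

**Theorem 3.** *Let $k\ge2$, $1<p<\infty$, and let $f$ be a density in $L_p$.*

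(A) *If $p<k$, then $\int|f_n-f|^p\to0$ almost surely and in mean.*

(B) *If $p=k$, then $\int|f_n-f|^k\to\frac1{k-1}\int f^k$ in probability.*

(C) *If $p>k$, then almost surely $\int|f_n-f|^p\ge n^{(p-k)/(k-1)-o(1)}$.*

*For the trimmed estimate, $\int|\tilde f_n-f|^p\to0$ almost surely and in mean whenever $p<k+1$. This last statement also holds for $k=1$.*

Theorem 1 follows, because the error is almost surely infinite in all remaining cases. Indeed, $f_n(x)$ is of exact order $\|x\|^{-d}$ at infinity, which settles $p=1$. For $k=1$, $f_n$ is not locally integrable. For $k\ge2$ and $p>1$ we have $f_n\in L_p$, so the error is infinite if $f\notin L_p$.

## 4. A basic lemma

The letters $C,c$ denote positive constants that depend only on $d$, $k$ and the exponents in use. From Section 6 on they may also depend on $f$ and on other fixed objects. We consider only $n\ge n_0$, where $n_0>k+2$ is a power of two, and write $I_j=\{n:2^j\le n<2^{j+1}\}$. The argument $x$ is often omitted.

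Let $M(x)=\sup_{w>0}F_x(w)/w$ be the maximal function of $f$. It is positive everywhere and finite at Lebesgue points. We recall (Stein, 1970, Ch. I) that $f\le M$ almost everywhere, that $M\in L_p$ if $f\in L_p$ and $p>1$, and that
$$\operatorname{vol}\{M>s\}\le\frac Cs\int_{f>s/2}f.\tag{2}$$
Let $W_{1:n}\le\dots\le W_{n:n}$ be the order statistics of the $W_i$. A union bound gives
$$\mathbf P\{nW_{l:n}\le u\}\le(Mu)^l,\qquad\text{hence}\qquad\mathbf E(nW_{l:n})^{-r}\le CM^r\quad(0<r<l).\tag{3}$$
Define $T_n$ by (1) with only the term $A_0$ retained. Then
$$f_n^k=\tilde f_n^k+T_n^k,\qquad\max(\tilde f_n,T_n)\le f_n\le\tilde f_n+T_n,\qquad c\le T_n\,nW_{k:n}(\log n)^{1/k}\le C.\tag{4}$$

The proofs rest on writing $f_n^k$ as an integral over all bandwidths. Put $\varphi(u)=2e^{-u^2}/\sqrt\pi$ and $K_t(y)=t\varphi(tV_d\|y\|^d)$. Then $K_t$ is a density bounded by $2t$. Define
$$g_n(t)=\frac1n\sum_{i=1}^nK_t(x-X_i),\qquad U_n(t)=\binom nk^{-1}\sum_{|A|=k}\prod_{i\in A}K_t(x-X_i),\qquad m(t)=K_t*f(x),$$
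so that $\mathbf Eg_n=m$ and $\mathbf EU_n=m^k$. Since $\int_0^\infty t^{k-1}e^{-t^2R^2}dt=\Gamma(k/2)/(2R^k)$ and $kV_k=2\pi^{k/2}/\Gamma(k/2)$, we have
$$f_n^k=\frac1{\log n}\int_0^\infty U_n(t)\,\frac{dt}t.\tag{5}$$

We need three facts about these quantities. First, $m(t)=\int_0^\infty tF_x(u/t)|\varphi'(u)|\,du$ and $\int_0^\infty u|\varphi'(u)|\,du=1$. Therefore
$$m(t)\le\min(M,2t),\qquad m(t)\to f(x)\ \text{ as $t\to\infty$ at Lebesgue points.}\tag{6}$$
Second,
$$g_n(t)-2kt/n\le U_n(t)^{1/k}\le g_n(t).\tag{7}$$
The upper bound is Maclaurin's inequality. For the lower bound, sum over ordered $k$-tuples of distinct indices, one index at a time. Each summation yields a factor of at least $(ng_n(t)-2kt)_+$. Third, splitting $e^{-t^2R_A^2}$ into two equal factors gives, for $s>0$,
$$\int_s^\infty\prod_{i\in A}K_t(x-X_i)\,\frac{dt}t\le CR_A^{-k}\prod_{i\in A}e^{-s^2W_i^2/2}.\tag{8}$$

Finally, for $q\ge1$, set
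$$\bar f_n=\Big(\frac1{\log n}\int_0^nm^k\,\frac{dt}t\Big)^{1/k},\qquad Z_{n,q}=\Big(\int_0^n|g_n-m|^q\,\frac{dt}t\Big)^{1/q}.$$
By (6), the deterministic quantity $\bar f_n(x)$ tends to $f(x)$ at Lebesgue points.

**Lemma.** *Let $M=M(x)<\infty$.*

(A) *For $q\ge1$, $Z_{n,q}/(\log n)^{1/q}\to0$ almost surely. For every $r>0$, $\mathbf E\sup_n(Z_{n,q}/(\log n)^{1/q})^r\le C(1+M)^r$.*

(B) *$\tilde f_n-\bar f_n\to0$ almost surely, and $\mathbf E\sup_n\tilde f_n^r\le CM^r$ for $0<r<k+1$.*

We use the following observation. If $\xi_n\ge0$, $r>q$, and $\mathbf E\max_{n\in I_j}\xi_n^r\le D$ for all $j$, then
$$\sum_j\mathbf E\max_{n\in I_j}\Big(\frac{\xi_n}{(\log n)^{1/q}}\Big)^r\le CD\sum_jj^{-r/q}\le CD.\tag{9}$$
Thus $\xi_n/(\log n)^{1/q}\to0$ almost surely, and the supremum of this sequence has $r$th moment at most $CD$.

**Proof of part A.** We may assume $r>\max(q,2)$. For $t\le n$, Rosenthal's inequality and (6) give
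$$\mathbf E|g_n(t)-m(t)|^r\le C\big[(Mt/n)^{r/2}+M(t/n)^{r-1}\big]\le C(1+M)^r(t/n)^{r/2}.\tag{10}$$
Put $N=2^j$. The norm of $n(g_n-m)$ in $L_q((0,2N),dt/t)$ is a submartingale in $n$, and it is at least $NZ_{n,q}$ for $n\in I_j$. By the inequalities of Doob and Minkowski,
$$\mathbf E\max_{n\in I_j}Z_{n,q}^r\le C\Big(\int_0^{2N}\big(\mathbf E|g_{2N}-m|^r\big)^{q/r}\frac{dt}t\Big)^{r/q}\le C(1+M)^r.$$
Now apply (9).

**Proof of part B.** Write
$$\tilde f_n^k\log n=\int_0^nU_n\,\frac{dt}t-\alpha_n+\gamma_n.$$
Here $\alpha_n$ is the contribution of $A_0$ to the integral in (5) over $t\le n$, and $\gamma_n$ is the contribution of all other sets over $t>n$. As $K_t\le2t$, we have $\alpha_n\le C$. If $A\ne A_0$, then $R_A\ge W_{k+1:n}$. So (8) yields
$$\gamma_n^{1/k}\le\frac C{nW_{k+1:n}}\sum_{i=1}^ne^{-n^2W_i^2/2}\le\frac C{NW_{k+1:2N}}\sum_{i=1}^{2N}e^{-N^2W_i^2/2}\qquad(n\in I_j).$$
The last sum has independent terms in $[0,1]$, and its mean is at most $CM$ by (6). Its moment of any order $s$ is therefore at most $C(1+M)^s$. By (3) and Hölder's inequality,
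$$\mathbf E\max_{n\in I_j}\gamma_n^{r/k}\le C(1+M)^{2r}\qquad(k<r<k+1).$$
From (7), the triangle inequality in $L_k(dt/t)$, and $|a^{1/k}-b^{1/k}|\le|a-b|^{1/k}$, we obtain
$$(\log n)^{1/k}|\tilde f_n-\bar f_n|\le Z_{n,k}+C+\gamma_n^{1/k}.$$
Part A and (9) now give the almost sure convergence. They also give the moment bound when $M=1$, since then $\bar f_n\le C$. In general, replace each $X_i$ by $x+M^{1/d}(X_i-x)$. The new density has maximal function $1$ at $x$, and $\tilde f_n(x)$ is divided by $M$. □

## 5. Proof of Theorem 2

Part A is immediate from the Lemma. By dominated convergence, $\mathbf E|\tilde f_n-f|^p\to0$ for $p<k+1$. By (3) and (4),
$$\mathbf ET_n^p\le CM^p(\log n)^{-p/k}\qquad(0<p<k).\tag{11}$$
This proves the first claim of part B. Some subsequence of $f_n(x)$ thus converges almost surely to $f(x)$, and $f_n\ge\tilde f_n$ gives the second claim. The third follows from (5), (6) and $\mathbf EU_n=m^k$.

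For part C, it suffices by (4) and part A to consider $T_n/a_n$. What remains is an integral test for an extreme order statistic (compare Kiefer, 1972). Put $u_j=a_{2^j}$. The series in the theorem converges if and only if $\sum_j1/(ju_j^k)$ does. For $\varepsilon>0$, (3) and (4) give
$$\mathbf P\Big\{\max_{n\in I_j}T_n/a_n>\varepsilon\Big\}\le\frac{CM^k}{\varepsilon^kju_j^k},$$
which settles the convergent case.

In the divergent case we use the blocking argument of Devroye and Krzyżak (1999). Let $E_j$ be the event that at least $k$ of the $W_i$, $2^{j-1}<i\le2^j$, are below $w_j=\varepsilon2^{-j}/(u_jj^{1/k})$. These events are independent, and $\mathbf P\{E_j\}\sim(2^{j-1}f(x)w_j)^k/k!$ is not summable. So almost surely infinitely many of them occur. On $E_j$ we have $T_{2^j}\ge cu_j/\varepsilon$, and $\varepsilon$ is arbitrary. □

## 6. Proof of Theorem 3

We start with the trimmed estimate. If $p<k+1$, the Lemma gives
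$$\mathbf E\int\sup_n\tilde f_n^p\le C\int M^p<\infty.\tag{12}$$
By Theorem 2 and Fubini's theorem, almost surely $\tilde f_n\to f$ almost everywhere. Dominated convergence proves the last statement of the theorem, for every $k\ge1$.

**Proof of part A.** By (4), we need only show that $\int T_n^p\to0$. Convergence in mean follows from (11). Put
$$Y_n=\int(nW_{k:n}(x))^{-p}\,dx.$$
Since $\int T_n^p\le CY_n(\log n)^{-p/k}$, it suffices to prove that $Y_n$ is almost surely bounded. We have $\mathbf EY_n\le C$ by (3), and $Y_n\le2^pY_{2^{j+1}}$ for $n\in I_j$. Fix $r\in(1,2]$ with $pr<k$. It is then enough to show that
$$\sum_{n=2^j}\mathbf E|Y_n-\mathbf EY_n|^r<\infty.\tag{13}$$

Let $\Delta_i\ge0$ be the decrease in $Y_n$ when $X_i$ is removed from the sample, the factor $n^{-p}$ being kept. As $Y_n-\Delta_i$ does not involve $X_i$, the $i$th Doob martingale difference of $Y_n$ equals
$$\mathbf E\{\Delta_i\mid X_1,\dots,X_i\}-\mathbf E\{\Delta_i\mid X_1,\dots,X_{i-1}\}.$$
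Martingale differences $D_i$ satisfy $\mathbf E|\sum D_i|^r\le2\sum\mathbf E|D_i|^r$ for $1\le r\le2$ (von Bahr and Esseen, 1965). Hence $\mathbf E|Y_n-\mathbf EY_n|^r\le Cn\mathbf E\Delta_1^r$.

Let $\rho$ be the volume of the smallest ball centered at $X_1$ that contains $k-1$ other sample points. Removing $X_1$ changes the integrand only where $W_1(x)\le W_{k:n}(x)$. At such $x$, the triangle inequality gives $\rho\le2^dW_{k:n}(x)$. Thus
$$\Delta_1\le n^{-p}\int_0^\infty\max(w,2^{-d}\rho)^{-p}\,dw=Cn^{-p}\rho^{1-p}.$$

Condition on $X_1=y$. Then $\beta=F_y(\rho)$ is distributed as the $(k-1)$th smallest of $n-1$ independent uniform variables, so its density is at most $Cn^{k-1}u^{k-2}e^{-nu}$. In the manner of Hedberg (1972), we combine the maximal bound $\beta\le M(y)\rho$ with the Hölder bound $\beta\le\|f\|_p\,\rho^{1-1/p}$. This gives
$$\rho^{1-p}\le C\beta^{-p}\min(M(y)^{p-1}\beta,1).$$
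Consequently,
$$\begin{aligned}\sum_{n=2^j}n\mathbf E\{\Delta_1^r\mid X_1=y\}&\le C\int_0^1\Big(\sum_{n=2^j}(nu)^{k-pr}e^{-nu}\Big)\min(M(y)^{p-1}u,1)^r\,\frac{du}{u^2}\\&\le C\int_0^\infty\min(M(y)^{p-1}u,1)^r\,\frac{du}{u^2}=CM(y)^{p-1}.\end{aligned}$$
The inner sum is bounded uniformly in $u$ because $pr<k$, and the last integral converges because $r>1$. Since $\int fM^{p-1}\le\int M^p<\infty$, (13) follows.

**Proof of part B.** Put $\nu=\int f^k$ and $\tau=n^{k/(k-1)}$. We first prove that
$$\int f_n^k\to\frac{k\nu}{k-1}\quad\text{in probability.}\tag{14}$$
By (5), $\int f_n^k=(\log n)^{-1}\int_0^\infty J_n(t)\,dt/t$, where $J_n(t)=\int U_n(t)\,dx$. The mean $\nu(t)=\mathbf EJ_n(t)=\|K_t*f\|_k^k$ is at most $\min(\nu,(2t)^{k-1})$, and it tends to $\nu$ as $t\to\infty$. Hence
$$\frac1{\log n}\int_0^\tau\nu(t)\,\frac{dt}t\to\frac{k\nu}{k-1}.$$

Consider the range $t\le\tau$. For $b>0$, let $f_{[b]}=f\,1_{\{f\le b\}}$. Obtain $J_{n,b}$ from $J_n$ by keeping only the sets $A$ with $f(X_i)\le b$ for all $i\in A$. Then $J_{n,b}\le J_n$, and
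$$\mathbf E(J_n(t)-J_{n,b}(t))=\|K_t*f\|_k^k-\|K_t*f_{[b]}\|_k^k\le\delta_b,\qquad\delta_b=k\|f\|_k^{k-1}\|f-f_{[b]}\|_k.$$
Now $J_{n,b}(t)$ is a U-statistic. The conditional expectation of its kernel given $l\ge1$ arguments lies in $[0,b^{k-l}(2t)^{l-1}]$ and has mean at most $\nu$. Since $\tau^{l-1}\le n^l$ for $l\le k$, the variance formula of Hoeffding (1948) gives
$$\operatorname{Var}J_{n,b}(t)\le C_b\sum_{l=1}^k\frac{t^{l-1}}{n^l}\le C_b\Big(\frac1n+\frac t\tau\Big),$$
where $C_b$ also depends on $b$. Therefore
$$\mathbf E|J_n(t)-\nu(t)|\le2\delta_b+C_b\big(n^{-1/2}+(t/\tau)^{1/2}\big).$$
Use this bound on $[1,\tau]$ and the bound $2\nu(t)$ on $(0,1)$. Letting $n\to\infty$ and then $b\to\infty$, we get
$$\frac1{\log n}\,\mathbf E\int_0^\tau|J_n(t)-\nu(t)|\,\frac{dt}t\to0.$$

For the range $t>\tau$, fix $D>1$ and put $s=D\tau$. Let $G$ be the event that no ball of volume $1/s$ contains $k$ sample points. Then
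$$\mathbf P\{G^c\}\le n^k\int f(y)F_y(2^d/s)^{k-1}\,dy\le CD^{1-k}\int fM^{k-1}\le CD^{1-k}.$$
On $G$, $R_A(x)\ge1/s$ for all $A$ and $x$. It follows that $U_n(t)\le(t/s)^ke^{1-t^2/s^2}U_n(s)$ for $t\ge s$, and so
$$\mathbf E\Big\{1_G\int_\tau^\infty J_n(t)\,\frac{dt}t\Big\}\le(\log D+C)\nu.$$
As $D$ is arbitrary, $\int_\tau^\infty J_n(t)\,dt/t$ is bounded in probability. This proves (14).

We already know that $\|\tilde f_n-f\|_k\to0$ almost surely. By (4) and (14), $\int T_n^k\to\nu/(k-1)$ in probability. Also, by (4),
$$|f_n-f-T_n|\le|\tilde f_n-f|+\min(\tilde f_n,T_n).$$
By (11), $T_n(x)\to0$ in probability for almost all $x$. So (12) and dominated convergence give $\mathbf E\int\min(\tilde f_n,T_n)^k\to0$. Thus $\|f_n-f\|_k-\|T_n\|_k\to0$ in probability, and part B follows.

**Proof of part C.** Partition $\mathbb R^d$ into cubes of volume $v=(n^{-k}\log^2n)^{1/(k-1)}$, with probabilities $\pi_1,\pi_2,\dots$. Since $p>k$,
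$$n\max_i\pi_i\le n\|f\|_p\,v^{1-1/p}\to0.$$
A fixed ball of probability at least $1/2$ meets at most $C/v$ cubes, so $\sum_i\pi_i^k\ge cv^{k-1}$ by Jensen's inequality.

Take an independent Poisson sample size with mean $n/2$. It is at most $n$ with probability at least $1/2$, and it makes the counts in the cubes independent. Hence, for large $n$, the probability that no cube contains $k$ of $X_1,\dots,X_n$ is at most
$$2\prod_i\big(1-c(n\pi_i)^k\big)\le2e^{-c\log^2n}.$$
By the Borel–Cantelli lemma, almost surely some cube contains $k$ points for all large $n$. On that cube $W_{k:n}\le Cv$, and (4) yields
$$\int f_n^p\ge cv(nv)^{-p}(\log n)^{-p/k}=n^{(p-k)/(k-1)-o(1)}.$$
As $f\in L_p$, the proof is complete. □

## 7. Convergence in $L_1$ on bounded sets

The tails of $f_n$ rule out convergence in $L_1(\mathbb R^d)$. On bounded sets the peaks of $f$ matter instead, and the right condition is slightly weaker than $\int f\log_+f<\infty$. Put
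$$\psi(s)=\frac{\log(e+s)}{(\log\log(e^e+s))^{1/k}}.$$

**Theorem 4.** *Let $k\ge2$.*

(A) *If $\int f\psi(f)<\infty$, then $\int_B|f_n-f|\to0$ almost surely for every bounded Borel set $B$.*

(B) *Let $\chi:[0,\infty)\to[0,\infty)$ satisfy $\chi(s)=o(\psi(s))$ as $s\to\infty$. There is a density $f$ on the unit ball $B$ with $\int f\chi(f)<\infty$ such that $\int_B|f_n-f|\to\infty$ almost surely along a deterministic subsequence.*

**Proof of part A.** Put $\ell=\log(e+M)$ and $s_n=n(\log n)^{1/k}$. The hypothesis implies $\sum_n\mathbf P\{\log f(X)>s_n\}<\infty$. By (2),
$$\mathbf P\{M(X)>u^2\}\le\mathbf P\{f(X)>u\}+C/u.$$
Hence $\sum_n\mathbf P\{\ell(X)>3s_n\}<\infty$, and in particular $\mathbf E\,\ell(X)^{1/2}<\infty$.

A theorem of Feller (1946) states that i.i.d. variables $\xi_i\ge0$ satisfy $\sum_{i\le n}\xi_i=o(b_n)$ almost surely if $b_n/n\uparrow\infty$ and $\sum_n\mathbf P\{\xi_1>b_n\}<\infty$. Therefore
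$$\frac1n\sum_{i=1}^n\ell(X_i)=o\big((\log n)^{1/k}\big)\quad\text{almost surely.}\tag{15}$$
For $0<\delta<1$, (2) also gives
$$\int_B(1+M)\ell^{-\delta}\le C+\int_2^\infty\frac{\operatorname{vol}\{M>s\}}{\log^\delta(e+s)}\,ds\le C+C\int f\log^{1-\delta}(e+f)<\infty.\tag{16}$$

Define
$$L_{n,q}=\Big(\frac1{\log n}\int_1^ng_n^q\,\frac{dt}t\Big)^{1/q},\qquad H_n=\Big(\frac1{\log n}\int_n^\infty U_n\,\frac{dt}t\Big)^{1/k}.$$
By (5) and (7), $|f_n-L_{n,k}|\le H_n+C(\log n)^{-1/k}$. We show that $\int_B|L_{n,k}-f|$ and $\int H_n$ tend to zero almost surely.

*The term $L_{n,k}$.* By (6) and the Lemma, almost surely $L_{n,q}\to f$ almost everywhere, and $\mathbf E\sup_nL_{n,q}\le C(1+M)$.

Coifman and Rochberg (1980) proved that the maximal function of $M^{1/2}$ is at most $CM^{1/2}$ almost everywhere. As in (6), this implies $\sup_tK_t*M^{1/2}\le CM^{1/2}$ almost everywhere. Jensen's inequality for the concave function $\log^{1/2}(e+u)$ then gives $\sup_tK_t*\ell^{1/2}\le C\ell^{1/2}$ almost everywhere. By the strong law of large numbers,
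$$\int L_{n,1}\,\ell^{1/2}\le\frac Cn\sum_{i=1}^n\ell(X_i)^{1/2}=O(1)\quad\text{almost surely.}$$

Let $\theta=1/(2k-1)$. Hölder's inequality in $t$ gives $L_{n,k}\le L_{n,1}^\theta L_{n,2k}^{1-\theta}$. Hölder's inequality in $x$, together with $\ell\ge1$, then gives
$$\int_BL_{n,k}\,\ell^{\theta/4}\le\Big(\int L_{n,1}\,\ell^{1/2}\Big)^\theta\Big(\int_B\sup_nL_{n,2k}\,\ell^{-\theta/4}\Big)^{1-\theta}.$$
The last integral has finite mean by (16). So, almost surely, $\sup_n\int_{B\cap\{\ell>b\}}(L_{n,k}+f)\to0$ as $b\to\infty$. On $B\cap\{\ell\le b\}$, the function $\sup_nL_{n,k}$ is almost surely integrable, and dominated convergence applies. Thus $\int_B|L_{n,k}-f|\to0$ almost surely.

*The term $H_n$.* Let $\rho_{i,n}$ be the volume of the smallest ball centered at $X_i$ that contains another of $X_1,\dots,X_n$. Since $k\ge2$, we have $\rho_{i,n}\le2^dR_A(x)$ whenever $i\in A$. Hence
$$e^{-t^2R_A^2}\le\prod_{i\in A}\exp(-t^2W_i^2/2-ct^2\rho_{i,n}^2).$$
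By Maclaurin's inequality,
$$\int\sup_{s\le t\le2s}U_n(t)^{1/k}\,dx\le\frac Cn\sum_{i=1}^ne^{-cs^2\rho_{i,n}^2}\int se^{-s^2W_i^2/2}\,dx\le\frac Cn\sum_{i=1}^ne^{-cs^2\rho_{i,n}^2}.$$
Sum this over $s=n,2n,4n,\dots$, using subadditivity of the $k$th root. With $\beta_{i,n}=F_{X_i}(\rho_{i,n})\le M(X_i)\rho_{i,n}$, we obtain
$$(\log n)^{1/k}\int H_n\le\frac Cn\sum_{i=1}^n\Big(1+\log_+\frac1{n\rho_{i,n}}\Big)\le\frac Cn\sum_{i=1}^n\ell(X_i)+\frac Cn\sum_{i=1}^n\log_+\frac1{n\beta_{i,n}}.$$
The first average on the right is covered by (15). For $n\in I_j$ and $N=2^j$, the second is at most $CN^{-1}\sum_{i\le2N}\log_+(1/(N\beta_{i,2N}))$. Each $\beta_{i,2N}$ is distributed as the minimum of $2N-1$ independent uniform variables. By Minkowski's inequality, every moment of this upper bound is bounded in $j$. So (9) shows that the second average is also $o((\log n)^{1/k})$ almost surely.

**Proof of part B.** Let $h_j\uparrow\infty$ and $a_j=j/\psi(h_j)$. If $h_j$ grows fast enough, then $a_j(1+\chi(h_j))\le2^{-j-1}$, and there are disjoint balls $B_j\subseteq\{\|x\|\le1/2\}$ of volumes $a_j/h_j$. Let $f=h_j$ on $B_j$, and spread the remaining mass uniformly over the rest of $B$. Then $\int f\chi(f)<\infty$.

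Put $n_j=\lceil\log^2h_j\rceil$, so that $n_ja_j\ge j$ for large $j$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely $B_j$ contains at least $n_ja_j/2$ of the first $n_j$ observations for all large $j$. Let $y_j$ be the center of $B_j$, and put $w=V_d\|x-y_j\|^d$. Keeping only these observations in (1), we find
$$f_{n_j}(x)\ge\frac{ca_j}{w(\log n_j)^{1/k}}\qquad(w\ge a_j/h_j).$$
Integration over $a_j/h_j\le w\le2^{-d}V_d$ gives $\int_Bf_{n_j}\ge ca_j\psi(h_j)=cj$ for large $j$. □

## 8. Rate of convergence

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
$$Q(s)=k!\sum_{A\subset\{1,2,\dots\}:|A|=k}\ \prod_{i\in A}s\varphi(s\Gamma_i),\qquad\Lambda_k=\int_0^\infty\big(Q(s)-1_{\{s\le1\}}\big)\frac{ds}s.$$

**Theorem 5.** *For $k\ge1$, $\Lambda_k$ is almost surely finite and nondegenerate. At every Lebesgue point $x$ with $f(x)>0$,*
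$$\big(f_n(x)-\bar f_n(x)\big)\log n\to\frac{f(x)}k\big(\Lambda_k+\log f(x)\big)\quad\text{in distribution.}$$
*If in addition $\int_0^1|F_x(w)/w-f(x)|\,dw/w<\infty$, then $(\bar f_n(x)-f(x))\log n$ has a finite limit.*

Thus the error is of exact order $1/\log n$ in probability wherever $f$ is positive and Hölder continuous, whatever the values of $k$ and $d$.

**Proof.** The sum $\sum_is\varphi(s\Gamma_i)$ has mean $1$, and its $l$th cumulant is at most $(2s)^{l-1}$. As in (7), it differs from $Q(s)^{1/k}$ by at most $2ks$. These facts, together with (7), (10) and the Cauchy–Schwarz inequality, give
$$\mathbf E|Q(s)-1|\le C\sqrt s\quad(s\le1),\qquad\mathbf E|U_n(t)-m(t)^k|\le C\sqrt{t/n}\quad(t\le n).\tag{17}$$
As in (8), $\int_1^\infty Q\,ds/s\le C\Gamma_1^{-k}(\sum_ie^{-\Gamma_i^2/2})^k<\infty$ almost surely. So $\Lambda_k$ is finite. Since $\mathbf EQ(s)=1$ for all $s$, we have $\mathbf E\Lambda_k=\infty$, and $\Lambda_k$ cannot be constant.

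Put $\lambda=f(x)$, fix $0<\varepsilon<\min(1,1/\lambda)$, and write
$$(f_n^k-\bar f_n^k)\log n=\int_0^{\varepsilon\lambda n}(U_n-m^k)\frac{dt}t+\int_{\varepsilon\lambda n}^\infty U_n\frac{dt}t-\int_{\varepsilon\lambda n}^nm^k\frac{dt}t.$$
By (17), the first integral has mean absolute value at most $C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. The third tends to $-\lambda^k\log(\varepsilon\lambda)$.

We claim that the second converges in distribution to $\lambda^k\int_\varepsilon^\infty Q\,ds/s$. For fixed $l$, the vector $(\lambda nW_{i:n})_{i\le l}$ converges in distribution to $(\Gamma_i)_{i\le l}$. Substituting $t=\lambda ns$, we see that the contribution of the subsets of the $l$ nearest neighbors converges to the corresponding Poisson sum. By (8), all other sets together contribute at most
$$C(nW_{l+1:n})^{-k}\Big(\sum_{i=1}^ne^{-(\varepsilon\lambda nW_i)^2/2}\Big)^k.$$
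The mean of the sum is bounded in $n$, and $\lambda nW_{l+1:n}\to\Gamma_{l+1}$ in distribution. So this remainder vanishes in probability when $n\to\infty$ and then $l\to\infty$. The Poisson sums increase to the claimed limit, which proves the claim.

Letting $\varepsilon\downarrow0$, we conclude that $(f_n^k-\bar f_n^k)\log n\to\lambda^k(\Lambda_k+\log\lambda)$ in distribution. Dividing by $\sum_{i=0}^{k-1}f_n^i\bar f_n^{k-1-i}$, which tends to $k\lambda^{k-1}$ in probability, gives the limit law.

Finally, the function $\eta(w)=|F_x(w)/w-\lambda|$ is bounded. Under the additional assumption, the formula for $m$ preceding (6) gives
$$\int_1^\infty|m(t)-\lambda|\,\frac{dt}t\le\int_0^\infty u|\varphi'(u)|\int_0^u\eta(w)\,\frac{dw}w\,du<\infty.$$
Hence $(\bar f_n^k-\lambda^k)\log n$ converges, and so does $(\bar f_n-\lambda)\log n$. □
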